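\documentclass{article}
\usepackage[letterpaper, left=1in, right=1in, top=0.9in, bottom=0.9in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Counting Proof of the MMS Approximation\\ Under Additive Leveled Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the fair division of $m$ indivisible goods among $n$ agents whose valuations are additive and leveled, meaning that more goods are always worth more than fewer. Let $k=\lfloor m/n\rfloor$. Afshinmehr, Kazemi, and Mehlhorn~\cite{AKM} proved that, for such valuations, the EFX allocation computed by the picking algorithm of Christodoulou and Christoforidis~\cite{CC} is $\frac{k}{k+1}$-MMS. We give a simpler proof, in which one count of the goods replaces the case analysis. The same count shows that under additive leveled valuations every EFX allocation of all the goods is $\frac{k}{k+1}$-MMS.
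\end{abstract}

\section{Introduction}

When goods cannot be split, it may be impossible to avoid envy or to give each agent a proportional share. Two common substitutes are \emph{envy-freeness up to any good (EFX)}, due to Caragiannis et al.~\cite{CKMPSW}, and the \emph{maximin share (MMS)}, due to Budish~\cite{Budish}. EFX tolerates envy only if deleting any one good from the envied bundle ends it. The maximin share is the value an agent can secure by dividing the goods herself and choosing last.

This note concerns additive valuations that are \emph{leveled}: of two bundles of different sizes, the larger is worth more. Read backwards, this condition turns inequalities between values into inequalities between sizes. Sizes are easy to control, since in every partition they add up to the number of goods. Our proof rests on this observation.

\subsection{Our Contribution}

Consider $n$ agents with additive leveled valuations and $m$ goods, and let $k=\lfloor m/n\rfloor$. We reprove the main theorem of Afshinmehr, Kazemi, and Mehlhorn~\cite[Theorem~3.2]{AKM}: the algorithm of~\cite{CC} returns a $\frac{k}{k+1}$-MMS allocation. The idea is that an agent with too large a maximin share would need $m+1$ goods to fill her MMS partition.

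The proof (Theorem~\ref{thm:mms}) is the same for all agents and all values of $m$ and $n$. It does not sort or group the goods, needs no prior knowledge of the bundle sizes in an MMS partition, and relies on no outside result. It also extends from the output of the algorithm to every EFX allocation of all the goods under additive leveled valuations (Remark~\ref{rem:all}). Section~\ref{sec:earlier} describes the earlier proof and the ideas we take from it.

\subsection{Related Work}

We mention only the results nearest to ours; see~\cite{survey} for a survey.

\textbf{EFX.}
EFX allocations exist for three agents with additive valuations~\cite{CGM}, but need not exist for submodular valuations~\cite{noEFX}. For additive valuations, Amanatidis, Birmpas, and Markakis~\cite{ABM} proved that every EFX allocation is $4/7$-MMS, and Qin~\cite{Qin} raised this factor to $10/17$.

\textbf{MMS.}
For additive valuations it can be impossible to give every agent her full maximin share~\cite{KPW}. This has led to a long line of approximation results; for example, a fraction above $3/4$ can always be guaranteed~\cite{AG}.

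\textbf{Leveled Valuations.}
Christodoulou and Christoforidis~\cite{CC} gave the algorithm studied here and proved that its output is EFX for all leveled valuations. An early version of their paper also claimed a $2/3$-MMS guarantee in the additive leveled case. Afshinmehr, Kazemi, and Mehlhorn~\cite{AKM} found a gap in that argument and established the factor $\frac{k}{k+1}$. Theirs is the only earlier proof of this factor that we know. The revised version of~\cite{CC} has a short averaging argument for all allocations whose bundle sizes differ by at most one. For $k\ge2$ it gives the smaller factor $\frac{k-1}{k}$, which is tight for that class.

\section{Models and Preliminaries}

We keep the notation of~\cite{AKM}.

\textbf{Model.} There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m\ge1$ indivisible goods. Agent $i$ has a valuation $V_i:2^M\to\mathbb{R}_{\ge0}$. We write $g$ for the singleton $\{g\}$. Throughout, $m=kn+r$ with $k=\lfloor m/n\rfloor$ and $0\le r<n$.

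\textbf{Valuation functions.} Two properties of valuations are used.

\begin{definition}
A valuation $V$ is \emph{additive} if $V(S)=\sum_{g\in S}V(g)$ for all $S\subseteq M$. It is \emph{leveled} if $|S|<|T|$ implies $V(S)<V(T)$ for all $S,T\subseteq M$, or equivalently, if
\begin{equation}\label{eq:leveled}
V(S)\ge V(T)\quad\Longrightarrow\quad |S|\ge|T|.
\end{equation}
\end{definition}

\textbf{Allocation.} An allocation $B=(B_1,\dots,B_n)$ is a partition of all of $M$ into $n$ possibly empty bundles, where $B_i$ goes to agent $i$. The set of these partitions is $\Pi_n(M)$.

\textbf{Fairness notions.} We use one notion based on envy and one based on shares.

\begin{definition}
An allocation $B$ is \emph{EFX} if $V_i(B_j\setminus g)\le V_i(B_i)$ for all agents $i\ne j$ and all $g\in B_j$.
\end{definition}

\begin{definition}
The \emph{maximin share} of agent $i$ is
\[
\mu_i=\max_{P\in\Pi_n(M)}\ \min_{j\in N}V_i(P_j),
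\]
and a partition attaining the maximum is an \emph{MMS partition} for $i$. For $\alpha\in[0,1]$, an allocation $B$ is \emph{$\alpha$-MMS} if every agent $i$ has $V_i(B_i)\ge\alpha\mu_i$.
\end{definition}

\section{EFX and Approximate MMS Guarantees}

We first recall the algorithm of~\cite{CC} and their argument that its output is EFX.

\textbf{Description of the algorithm.}
Each agent has one turn, in which she takes her whole bundle. The last $r$ agents take one good more than the others. The order and the tie-breaking are arbitrary, and we number the agents by their turns.

\begin{algorithm}[ht]
\caption{Picking with quotas~\cite{CC}}\label{alg}
\KwIn{$n$ agents with leveled valuations and $m=kn+r$ goods}
\KwOut{An allocation $B$}
For $i=1,\dots,n-r$, agent $i$ takes a set $B_i$ of $k$ remaining goods that she values most\;
For $i=n-r+1,\dots,n$, agent $i$ takes a set $B_i$ of $k+1$ remaining goods that she values most\;
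\Return{$(B_1,\dots,B_n)$}\;
\end{algorithm}

The output satisfies $k\le|B_1|\le\dots\le|B_n|\le k+1$. Moreover,
\begin{equation}\label{eq:pick}
V_i(T)\le V_i(B_i)\quad\text{for every set $T$ of at most $k$ goods available at the turn of agent $i$,}
\end{equation}
because such a set is either smaller than $B_i$ or one that she could have taken.

\begin{theorem}[\cite{CC}]\label{thm:efx}
If the valuations are leveled, every output of Algorithm~\ref{alg} is EFX.
\end{theorem}

\begin{proof}
Let $g\in B_j$. If $j<i$, then $B_j\setminus g$ is smaller than $B_i$, so agent $i$ values it less. If $j>i$, apply~\eqref{eq:pick} to $T=B_j\setminus g$.
\end{proof}

\subsection{The Proof of Theorem 3.2 in \texorpdfstring{\cite{AKM}}{[AKM]}}\label{sec:earlier}

This subsection is for comparison only and is not used later.

The proof in~\cite{AKM} refers the range $m<2n$ to a result of~\cite{CC}. It then works with an MMS partition that has $n-r$ bundles of size $k$ and $r$ bundles of size $k+1$, and sets aside the agents who receive $k+1$ goods. For a remaining agent $i$ it gives two different arguments. When $r=0$, it deletes a cheap good $g\in B_i$ from the MMS bundle containing it and obtains $\mu_i\le V_i(B_i)+V_i(g)$. When $r>0$, it sorts the goods, cuts them into blocks of size $k$, and tracks how many goods of the first $i$ blocks survive until the turn of agent $i$. It then compares the first block with the $k+1$ goods that follow the $i$-th block.

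We keep the target $V_i(B_i)+V_i(g)$ and the deletion of $g$ from an MMS bundle. Both already occur in the early argument of~\cite{CC}, which is reproduced in~\cite[Section~3.1]{AKM}. Bounding another agent's bundle by removing its cheapest good is also standard; see~\cite[Proposition~3.3]{ABM}. What we add is to take $g$ from the \emph{last} bundle $B_n$, and to compare the two partitions by their total numbers of goods. This removes all of the distinctions above.

\subsection{Existence of \texorpdfstring{$\frac{k}{k+1}$}{k/(k+1)}-MMS}

\begin{theorem}[\cite{AKM}]\label{thm:mms}
Let $n$ agents have additive leveled valuations over $m$ goods, and let $k=\lfloor m/n\rfloor$. Then every output $B$ of Algorithm~\ref{alg} is $\frac{k}{k+1}$-MMS.
\end{theorem}

\begin{proof}
Fix an agent $i$, and let $g$ be a good that she values least in the last bundle $B_n$. All of $B_n$ was available at her turn. Applying~\eqref{eq:pick} to any $k$ goods of $B_n$, and then to $B_n\setminus g$, gives
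\begin{equation}\label{eq:two}
k\,V_i(g)\le V_i(B_i)\qquad\text{and}\qquad V_i(B_n)\le V_i(B_i)+V_i(g).
\end{equation}

Suppose that $\mu_i\ge V_i(B_i)+V_i(g)$. Take an MMS partition $P$ for $i$, numbered so that $g\in P_i$. Then $V_i(P_i\setminus g)\ge V_i(B_i)$, and $V_i(P_j)\ge V_i(B_n)$ for every $j$. By~\eqref{eq:leveled},
\[
|P_i|\ge|B_i|+1\qquad\text{and}\qquad |P_j|\ge|B_n|\ge|B_j|\quad\text{for all } j\ne i.
\]
Adding these $n$ inequalities gives $m\ge m+1$, a contradiction.

Hence $\mu_i<V_i(B_i)+V_i(g)$, and so $k\mu_i\le k\,V_i(B_i)+k\,V_i(g)\le(k+1)\,V_i(B_i)$.
\end{proof}

Together, Theorems~\ref{thm:efx} and~\ref{thm:mms} show that every instance with additive leveled valuations has an allocation that is both EFX and $\frac{k}{k+1}$-MMS.

\begin{remark}\label{rem:all}
Under additive leveled valuations, \emph{every} EFX allocation $B$ is $\frac{k}{k+1}$-MMS. Indeed, the proof above needs only that $B_n$ is a bundle of maximum size and that~\eqref{eq:two} holds. Given $i$, let $L$ be a bundle of $B$ of maximum size, choosing $L=B_i$ if possible, and let $g$ be a good of $L$ that $i$ values least. We check~\eqref{eq:two} with $L$ in place of $B_n$. If $L=B_i$, it holds because $|L|\ge k$. Otherwise the bundle sizes are not all equal, so $|L|>m/n\ge k$. Then EFX gives $k\,V_i(g)\le V_i(L\setminus g)\le V_i(B_i)$, which yields both inequalities.
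\end{remark}

\begin{remark}\label{rem:tight}
For $n\ge k\ge2$ and $m=kn$, the factor $\frac{k}{k+1}$ cannot be improved for Algorithm~\ref{alg}. We adapt the two-value example in the revised version of~\cite[Proposition~5.1]{CC}. Let $0<\varepsilon<1$, and give all agents the same additive valuation, with $k$ cheap goods worth $k-1+\varepsilon$ each and all other goods worth $k$ each. A bundle of size $s$ has value in $((s-1)k,\,sk]$, so the valuation is leveled. The last agent is left with the cheap goods, of total value $k(k-1+\varepsilon)$. A partition into bundles of size $k$ with at most one cheap good each shows that $\mu_n\ge k^2-1+\varepsilon$. The ratio $k(k-1+\varepsilon)/(k^2-1+\varepsilon)$ tends to $\frac{k}{k+1}$ as $\varepsilon\to0$.
\end{remark}

\section{Conclusion and Discussion}

For additive leveled valuations, the $\frac{k}{k+1}$-MMS guarantee of~\cite{AKM} follows from counting the goods in two partitions. The count also shows that, for these valuations, the guarantee is a consequence of EFX and does not depend on how the allocation was found. By Remark~\ref{rem:tight}, a better factor for some $k\ge2$ and all $n$ would require a different algorithm.

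\end{document}
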